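\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Minimax Problems with Coupled Linear Constraints:\\ An Elementary Proof of Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns minimax problems in which the two players are tied together by linear inequalities. Tsaknakis, Hong and Zhang proved that, under strong concavity and a relative interior condition, such a problem has the same value and the same solutions as its Lagrangian duals. Their proof quotes the multiplier theorem of convex programming, whose standard proof uses a separation theorem for polyhedra. We give a short proof under the same hypotheses that quotes no duality, separation or minimax theorem and no form of Farkas' lemma. The multipliers are constructed one at a time, each being zero or a supremum of ratios.
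\end{abstract}

\section{Introduction}

The \emph{minimax problem with coupled linear constraints} is
\begin{equation}\label{P}\tag{mM-I}
\min_{x\in\X}\Big(\max_{y\in\Y,\ Ax+By\le c} f(x,y)\Big),
\end{equation}
with sets $\X\subseteq\R^n$ and $\Y\subseteq\R^m$, a real-valued objective $f$, and constraint data $A\in\R^{k\times n}$, $B\in\R^{k\times m}$, $c\in\R^k$. It describes a zero-sum game in which the first move limits the replies that remain available.

Tsaknakis, Hong and Zhang \cite{THZ} showed that \eqref{P} is NP-hard even for strongly convex, strongly concave $f$. Their main structural result, the Duality Theorem \cite[Theorem 3.4]{THZ}, removes the coupling at the cost of one more minimization variable, and preserves both the value and the solutions. Its hard part is the existence of an optimal multiplier for the inner problem, which \cite{THZ} takes from the literature. We prove the whole theorem, including this part, from the definitions.

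\subsection{Representative Applications}

The models in \cite{THZ} include jamming under a cap on the total power in each channel, and attacks in which an adversary occupies part of the capacity of a flow network. The second model contains equality constraints, as do the instances used there to prove NP-hardness. If an equality is absorbed into the inner player's set, that set has no interior. If it is written as two inequalities, no point is strictly feasible. It therefore matters that the theorem asks only for a \emph{relative} interior point satisfying the constraints \emph{non-strictly}. We keep this generality throughout.

\subsection{Contributions}

The argument is simplified in two places.

\smallskip
\noindent$\bullet$ We obtain the multipliers by a single induction on the number of constraints (Lemma \ref{lem}). Either the last constraint can be dropped, or we solve the problem on its hyperplane and extend by choosing one real number. Only convex combinations of two points and the supremum of a set of reals are needed.

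\smallskip
\noindent$\bullet$ We read off the equivalence of values and of solutions from one chain of inequalities, \eqref{chain}. This replaces the three auxiliary problems and the saddle point characterization used in \cite{THZ}.

\smallskip
The statements of the lemma and of the theorem are known. The contribution is the proof.

\subsection{Related Works}

\noindent{\bf Minimax problems with coupled constraints.} The proof in \cite{THZ} fixes $x$, dualizes the inner problem by \cite[Propositions 5.3.1 and 5.3.2]{Ber}, and identifies the maximizers by strong concavity. We keep this outline. Zhang, Wang, Xu and Dai \cite[Theorem 2.2]{ZWXD} give a brief derivation of the equality of values for concave objectives, which quotes \cite[Proposition 5.3.1]{Ber} and Sion's minimax theorem. Equality of values does not by itself yield dual solutions; see Example \ref{ex}.

\smallskip
\noindent{\bf Multiplier theorems.} Lemma \ref{lem} is the nonlinear Farkas lemma for affine constraints; see \cite{BGH} for an early version. The standard proof separates a convex set from a polyhedron by a hyperplane that does not contain the convex set \cite[Theorems 20.2, 21.2 and 28.2]{Roc}, \cite{Ber}. This refinement has to be derived first from the ordinary separation theorem. Another route \cite{BOT} penalizes the constraints, extracts a limit of normalized approximate multipliers, and then uses a constraint qualification to rule out a zero coefficient on the objective. Our proof needs neither the separation theorems nor the limiting procedure.

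\smallskip
\noindent{\bf The linear Farkas lemma.} Geometric proofs of the linear case rest on the closedness of finitely generated cones; see \cite{Kag} for a short one. The argument closest to ours is Bartl's algebraic induction \cite{Bar}, formalized in \cite{DK}. From it we borrow the alternative between dropping the last constraint and passing to its hyperplane, and the use of a witness point to fix the sign of the last multiplier. That proof projects the whole space onto the hyperplane, so it needs a linear objective defined on a vector space.

\smallskip
\noindent{\bf Hahn--Banach arguments.} In place of the projection we use the comparison of ratios from the one-dimensional step of the Hahn--Banach theorem (see the proof of \cite[Theorem 3.2]{Rud}). Deriving multipliers from that theorem is also an established idea \cite{Sim}. What joins the two ingredients here is that the witness point lets us slide the relative interior point onto the hyperplane, so the hypothesis survives the induction. We do not know an earlier source for this combination.

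\section{Minimax problems with coupled linear constraints}

We first fix the notion of a solution and the standing hypotheses. The optimal value of a problem $P$ is written $v(P)$. A minimum is read as an infimum until it is shown to be attained.

\begin{definition}
For $x\in\X$, let
\[
\phi(x):=\max_{y\in\Y,\ Ax+By\le c}f(x,y),
\]
and let $S(x)$ be the set of maximizers. A pair $(x^*,y^*)$ \emph{solves} \eqref{P} if $x^*$ minimizes $\phi$ over $\X$ and $y^*\in S(x^*)$.
\end{definition}

\begin{assumption}\label{A1}
The function $f$ is continuous. The sets $\X$ and $\Y$ are nonempty, convex and compact. Each $x\in\X$ admits some $y\in\Y$ with $Ax+By\le c$.
\end{assumption}

This is the part of \cite[Assumption 2.2]{THZ} that concerns \eqref{P}. By compactness, $\phi(x)$ is finite and $S(x)\neq\emptyset$ for every $x\in\X$.

\section{Duality Theory for (mM-I)}

\begin{definition}[Dual problems]
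For $x\in\X$, $y\in\Y$ and $\lambda\in\R^k_+$, put
\[
L(x,y,\lambda):=f(x,y)-\lambda^T(Ax+By-c),\qquad H(x,\lambda):=\max_{y\in\Y}L(x,y,\lambda).
\]
The three duals introduced in \cite{THZ} are
\begin{align}
&\min_{x\in\X}\ \min_{\lambda\ge0}\ H(x,\lambda),\tag{D1}\label{D1}\\
&\min_{\lambda\ge0}\ \min_{x\in\X}\ H(x,\lambda),\tag{D2}\label{D2}\\
&\min_{x\in\X,\ \lambda\ge0}\ H(x,\lambda).\tag{D3}\label{D3}
\end{align}
A triple $(x^*,y^*,\lambda^*)$ \emph{solves} one of them if $x^*$ and $\lambda^*$ attain the displayed minima and $y^*$ maximizes $L(x^*,\cdot,\lambda^*)$ over $\Y$. In \eqref{D2}, for instance, $\lambda^*$ must minimize $G(\lambda):=\min_{x\in\X}H(x,\lambda)$, and $x^*$ must minimize $H(\cdot,\lambda^*)$.
\end{definition}

We begin with the easy inequality, which is \cite[Theorem 3.2]{THZ}.

\begin{theorem}[Weak duality]\label{weak}
Under Assumption \ref{A1}, the three duals have the same solutions and the common value $\inf H\ge v(\text{\rm mM-I})$.
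\end{theorem}

\begin{proof}
An iterated infimum equals the joint infimum, and a pair attains the joint infimum exactly when it attains both stages of the iterated one. Next, for $x\in\X$, $\lambda\ge0$ and $y\in S(x)$, the feasibility of $y$ gives
\begin{equation}\label{chain}
v(\text{mM-I})\ \le\ \phi(x)=f(x,y)\ \le\ L(x,y,\lambda)\ \le\ H(x,\lambda).
\end{equation}
Hence $v(\text{mM-I})\le\inf H$.
\end{proof}

For the reverse inequality we need multipliers, and the next lemma constructs them. Recall that $p\in\relint C$ means that $C$ contains a ball of its affine hull $\aff C$ with center $p$ and positive radius.

\begin{lemma}[Multipliers]\label{lem}
Let $C\subseteq\R^m$ be convex, $h:C\to\R$ concave, and $g_1,\dots,g_k:\R^m\to\R$ affine. Call $y\in C$ \emph{feasible} if $g_i(y)\le0$ for all $i$. Suppose that some $p\in\relint C$ is feasible, and that $h\le0$ at all feasible points. Then there are $\lambda_1,\dots,\lambda_k\ge0$ such that
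\[
h\le\lambda_1g_1+\dots+\lambda_kg_k\quad\text{on }C.
\]
\end{lemma}

\begin{proof}
We use induction on $k$, for all $C$ at once. For $k=0$ the conclusion is the hypothesis. Let $k\ge1$ and write $g:=g_k$. We may assume that some $z\in C$ satisfies
\[
g_1(z),\dots,g_{k-1}(z)\le0\quad\text{and}\quad h(z)>0,
\]
since otherwise we set $\lambda_k=0$ and apply the induction hypothesis. The point $z$ cannot be feasible, so $g(z)>0$.

\smallskip
\noindent{\bf Restriction to the hyperplane.} Let $C_0:=\{y\in C: g(y)=0\}$. Since $g(p)\le0<g(z)$, some point $q=(1-t)p+tz$ with $0\le t<1$ lies in $C_0$. It satisfies the first $k-1$ constraints because $p$ and $z$ do. By convexity, shrinking the ball around $p$ towards $z$ by the factor $1-t$ gives a ball of $\aff C$ around $q$ that lies in $C$. The section of this ball by $\{g=0\}$ lies in $C_0$. Thus $q$ belongs to both $\relint C$ and $\relint C_0$. The induction hypothesis, applied on $C_0$, now gives $\lambda_1,\dots,\lambda_{k-1}\ge0$ such that the concave function
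\[
u:=h-\sum_{i<k}\lambda_ig_i
\]
satisfies $u\le0$ on $C_0$.

\smallskip
\noindent{\bf Extension to $C$.} Let $a,b\in C$ with $\alpha:=g(a)>0$ and $\beta:=-g(b)>0$. The point $w:=(\beta a+\alpha b)/(\alpha+\beta)$ lies in $C_0$, so $\beta u(a)+\alpha u(b)\le(\alpha+\beta)u(w)\le0$. Dividing by $\alpha\beta$ gives
\begin{equation}\label{ratio}
\frac{u(a)}{g(a)}\le\frac{u(b)}{g(b)}.
\end{equation}
Points of both kinds exist: take $a=z$, and $b=q+\varepsilon(q-z)$ for small $\varepsilon>0$. Hence
\[
\lambda_k:=\sup\Big\{\frac{u(a)}{g(a)}:\ a\in C,\ g(a)>0\Big\}
\]
is finite and lies between the two sides of \eqref{ratio} for all such $a$ and $b$. This says that $u\le\lambda_kg$ wherever $g\ne0$ in $C$, and we already know the same inequality on $C_0$. Finally, $u(z)\ge h(z)>0$, so $\lambda_k\ge u(z)/g(z)>0$.
\end{proof}

The remaining hypotheses are those of \cite[Assumption 3.3]{THZ}.

\begin{assumption}\label{A2}
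For each $x\in\X$:
\begin{enumerate}
\item the function $f(x,\cdot)$ is strongly concave on $\Y$;
\item some $p\in\relint\Y$ satisfies $Ax+Bp\le c$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Duality Theorem of \cite{THZ}]\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold. Then
\[
v(\text{\rm mM-I})=v(\mathrm{D1})=v(\mathrm{D2})=v(\mathrm{D3}).
\]
Moreover, for each of \eqref{D1}, \eqref{D2} and \eqref{D3}, a pair $(x^*,y^*)$ solves \eqref{P} if and only if $(x^*,y^*,\lambda^*)$ solves that dual for some $\lambda^*\ge0$.
\end{theorem}

\begin{proof}
By Theorem \ref{weak} it suffices to treat \eqref{D3}.

\smallskip
\noindent{\bf Objective equivalence.} Fix $x\in\X$. Apply Lemma \ref{lem} with $C=\Y$, $h(y)=f(x,y)-\phi(x)$ and $g_i(y)=[Ax+By-c]_i$. It gives a vector $\lambda(x)\ge0$ with $L(x,\cdot,\lambda(x))\le\phi(x)$ on $\Y$. Together with \eqref{chain}, this yields
\begin{equation}\label{attain}
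H(x,\lambda(x))=\phi(x).
\end{equation}
By \eqref{chain} and \eqref{attain}, $\inf H=\inf\phi=v(\text{mM-I})$.

\smallskip
\noindent{\bf Solution equivalence.} If $x^*$ minimizes $\phi$, then $(x^*,\lambda(x^*))$ minimizes $H$, by \eqref{attain}. Conversely, let $(x^*,\lambda^*)$ be any minimizer of $H$. Then \eqref{chain} holds with equality throughout, for every $y\in S(x^*)$. So $x^*$ minimizes $\phi$, and
\[
\emptyset\ne S(x^*)\subseteq\argmax_{y\in\Y}L(x^*,y,\lambda^*).
\]
The set on the right has at most one point, because $L(x^*,\cdot,\lambda^*)$ is strictly concave. The two sets are therefore equal. Thus the primal and the dual have the same optimal points $x^*$, and at each of them they select the same $y^*$.
\end{proof}

The next example shows that the relative interior condition cannot be dropped, even when the values agree.

\begin{example}\label{ex}
Let $\X=\{0\}$, let $\Y$ be the closed unit disk in $\R^2$, let $f(0,y)=y_2-\|y\|^2$, and impose $y_1\le-1$. The only feasible point is $(-1,0)$, so the primal value is $-1$. In polar coordinates,
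\[
H(0,\lambda)=\max_{0\le r\le1}\big(r\sqrt{1+\lambda^2}-r^2\big)-\lambda\ \ge\ \sqrt{1+\lambda^2}-\lambda-1\ >\ -1,
\]
and the first inequality is an equality for $\lambda\ge\sqrt3$. The dual value is therefore also $-1$, but the duals have no solution.
\end{example}

Theorem \ref{main} matches the solution sets without asserting that they are nonempty. For completeness we record that they are. This fact was not used above.

\begin{proposition}\label{exist}
Under Assumptions \ref{A1} and \ref{A2}, problem \eqref{P} has a solution, and hence so does each dual.
\end{proposition}

The proof is in Appendix \ref{app}.

\section{Concluding Remarks}

We have derived the Duality Theorem from one induction and one chain of inequalities. The proof also shows what each hypothesis is for. Concavity in $y$ and the relative interior condition give the multipliers and the equality of values. Strict concavity is used once, to recover $y^*$ from a dual solution. The modulus of strong concavity and the structure of $\X$ play no role in Theorem \ref{main}.

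The same comparison of ratios handles the nonlinear constraints mentioned at the end of \cite{THZ}. In Lemma \ref{lem}, allow some of the $g_i$ to be convex with $g_i(p)<0$, and list these last. Suppose $g=g_k$ is one of them, and let $C'\subseteq C$ be the set where the other constraints hold. For $a,b\in C'$ with $g(a)>0>g(b)$, the point $w$ is feasible, so \eqref{ratio} holds with $h$ in place of $u$. Its right side is nonnegative, and $b=p$ is an admissible choice. Let $\lambda_k$ be the supremum of $0$ and all the left sides. Then $h-\lambda_kg$ is concave on $C$ and nonpositive on $C'$, and induction removes the remaining constraints. The proof of Theorem \ref{main} is unchanged when the constraints are continuous in $y$.

\appendix
\section{Proof of Proposition \ref{exist}}\label{app}

Here, and only here, we use Hoffman's bound \cite{Hof}: for each matrix $M$ there is a constant $\kappa$ such that the distance from any $y$ to $\{w:Mw\le r\}$ is at most $\kappa\|(My-r)_+\|$, for every $r$ for which this set is nonempty.

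Since $\X$ is compact, it suffices to show that $\phi$ is lower semicontinuous. Let $x_j\to x$ in $\X$, and let $y\in\relint\Y$ satisfy $Ax+By\le c$. The polyhedra
\[
P_j:=\{w\in\aff\Y:\ Bw\le c-Ax_j\}
\]
are nonempty and differ only in their right-hand sides. Hence there are $y_j\in P_j$ with $\|y_j-y\|\le\kappa\|A(x_j-x)\|\to0$. As $y\in\relint\Y$, we have $y_j\in\Y$ for large $j$, and so
\[
\liminf_j\phi(x_j)\ge\lim_j f(x_j,y_j)=f(x,y).
\]
Now take $y=(1-t)p+t\bar y$, where $p$ comes from Assumption \ref{A2}, $\bar y\in S(x)$ and $0\le t<1$. This point satisfies the constraints, and it lies in $\relint\Y$ by the shrinking argument in Lemma \ref{lem}. Letting $t\to1$ gives $\liminf_j\phi(x_j)\ge\phi(x)$. \qed

\begin{thebibliography}{99}

\bibitem{Bar} D. Bartl, \emph{A very short algebraic proof of the Farkas Lemma}, Math. Methods Oper. Res., 75 (2012), pp. 101--104.

\bibitem{BGH} C. Berge and A. Ghouila-Houri, \emph{Programming, Games and Transportation Networks}, Methuen, 1965.

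\bibitem{Ber} D. P. Bertsekas, \emph{Convex Optimization Theory}, Athena Scientific, 2009.

\bibitem{BOT} D. P. Bertsekas, A. E. Ozdaglar, and P. Tseng, \emph{Enhanced Fritz John conditions for convex programming}, SIAM J. Optim., 16 (2006), pp. 766--797.

\bibitem{DK} M. Dvorak and V. Kolmogorov, \emph{Duality theory in linear optimization and its extensions: formally verified}, Ann. Formaliz. Math., 2 (2026); arXiv:2409.08119.

\bibitem{Hof} A. J. Hoffman, \emph{On approximate solutions of systems of linear inequalities}, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263--265.

\bibitem{Kag} W. Kager, \emph{A short simple proof of closedness of convex cones and Farkas' lemma}, arXiv:2208.11678.

\bibitem{Roc} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{Rud} W. Rudin, \emph{Functional Analysis}, 2nd ed., McGraw-Hill, 1991.

\bibitem{Sim} S. Simons, \emph{The Hahn--Banach--Lagrange theorem}, Optimization, 56 (2007), pp. 149--169.

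\bibitem{THZ} I. Tsaknakis, M. Hong, and S. Zhang, \emph{Minimax problems with coupled linear constraints: Computational complexity and duality}, SIAM J. Optim., 33 (2023); arXiv:2110.11210.

\bibitem{ZWXD} H. Zhang, J. Wang, Z. Xu, and Y.-H. Dai, \emph{Primal-dual alternating proximal gradient algorithms for nonsmooth nonconvex minimax problems with coupled linear constraints}, arXiv:2212.04672.

\end{thebibliography}

\end{document}
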